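# Sharp norm growth in the dividing stage of superfast divide-and-conquer eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superfast divide-and-conquer eigensolvers split a symmetric hierarchically semiseparable (HSS) matrix by subtracting positive semidefinite low-rank updates, which can greatly enlarge the diagonal blocks. For an HSS form with orthonormal bases, depth $L$, and coupling generators of norm at most $\beta$, the balancing in SuperDC [Ou and Xia, arXiv:2108.04209] is known to limit this growth to $O(2^L\beta)$. We determine how far this bound can be improved. For HSS rank $r$, the worst-case growth of SuperDC is $\gamma_r^L\beta$ up to absolute constants, where $\gamma_r\in(1,\frac32)$ solves $4(\gamma-1)^2+\gamma^{-r}=1$. The rates increase from $(1+\sqrt2)/2$ toward $3/2$. We then prove lower bounds for other deterministic rules with positive semidefinite updates. No rule based only on the updated couplings and the earlier updates has a rate below $(1+\sqrt2)/2$, and an SVD splitting attains this rate for every rank. Among all rules that ignore the couplings at deeper levels, the least worst-case growth is exactly $L\beta$. If a rule may read $t$ levels of couplings, the least worst-case growth relative to the matrix norm has order $\lceil L/t\rceil$. All the upper bounds hold with the update ranks of SuperDC.

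## 1. Introduction

This paper concerns the size of the intermediate matrices in divide-and-conquer eigensolvers for a real symmetric $n\times n$ matrix $A$ in HSS form [11]. These solvers start from $\hat D_{\rm root}=A$ and traverse a binary tree downward. At a node $p$ with children $i$ and $j$, they write

$$
\hat D_p=\operatorname{diag}(\hat D_i,\hat D_j)+Z_pZ_p^T. \tag{1.1}
$$

Each column of $Z_p$ later costs one secular equation, so $Z_p$ should be narrow. The price is that $\hat D_k$ differs from the corresponding diagonal block $D_k$ of $A$. We call

$$
g=\max_{k\text{ leaf}}\|D_k-\hat D_k\|
$$

the *growth*. Its role is similar to that of element growth in Gaussian elimination.

In the tridiagonal method [4, 6], each diagonal entry is modified at most twice, and the growth is harmless. The block tridiagonal method of [5] behaves in the same way. In the HSS method of Vogel, Xia, Cauley, and Balakrishnan [9], however, an update also changes the off-diagonal blocks that determine later updates. Ou and Xia [7, 8] found that this feedback can cause overflow, and they introduced a balanced splitting in their solver SuperDC. For a tree of depth $L$ and coupling generators of norm at most $\beta$, they proved $g=O(2^L\beta)$ [7, Proposition 3.2]. This is linear in $n$ for a balanced tree. It is the best bound for SuperDC that we know of, and it leaves three questions open.

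1. The bound comes without a matching example. In [7, Example 4], the ratio of the largest leaf norm to $\|A\|$ rises from about $1.4$ to $4.4$ while $n$ increases by a factor of $16$. This looks neither bounded nor linear.
2. The scalar balancing in SuperDC is one of many ways to split a coupling. A better one might remove the growth.
3. Some growth might be unavoidable for any top-down process of the form (1.1).

We answer each question with matching upper and lower bounds. The results are as follows.

1. **The exact rate of SuperDC.** For HSS rank $r$, the worst case of $g/\beta$ lies between $\frac13\gamma_r^L$ and $110\gamma_r^L$, where $\gamma_r$ is the unique root in $(1,\frac32)$ of
$$
4(\gamma-1)^2+\gamma^{-r}=1. \tag{1.2}
$$
The lower bound holds for a matrix with $\|A\|\le2\beta$. For fixed $r$ and $n=r2^L$, the exponent of $n$ is thus $\log_2\gamma_r$, which ranges from about $0.272$ to $0.585$.

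2. **The limit of balancing.** Every rule that works from the updated couplings and the earlier updates has worst-case growth at least $\gamma_1^{L-1}\beta$. The SVD splitting used in [5] gives $g\le7\gamma_1^L\beta$ for every rank.

3. **The limit of top-down dividing.** Every rule that reads only $t$ levels of couplings below the current node has $g\ge\lceil L/t\rceil\beta$ for some $A$ with $\|A\|\le8\beta$. This holds even with updates of unlimited rank. Conversely, $g\le\min\{L\beta,2\lceil L/t\rceil\|A\|\}$ is achievable with the update ranks of SuperDC. For $t=1$, one small Cholesky factorization per node attains the optimal value $L\beta$.

4. **Two examples.** SuperDC has polynomial growth on a standard discretization of the kernel $-|x-y|$. On a variant of the extremal matrix, merely rounding the output of the dividing stage forces an error of order $\gamma_r^L\epsilon_{\rm mach}\|A\|$ in a well-separated eigenvalue, as long as $\gamma_r^L\epsilon_{\rm mach}\le1$.

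Throughout, the HSS bases are orthonormal, the rules are deterministic, and the growth is measured in exact arithmetic. The lower bounds rely on the updates in (1.1) being positive semidefinite, as they are in [7, 9]. Removing the two off-diagonal blocks by an indefinite update gives $g=0$, but generally doubles the number of secular equations.

Section 2 reviews the dividing stage, and Section 3 finds the growth rate of SuperDC. Sections 4 and 5 treat the two larger classes of rules. Section 6 contains the examples, and Section 7 gives conclusions. We use the following notation.

- $\|\cdot\|$ is the 2-norm, and $\mathbf e_a$ is the $a$th coordinate vector.
- $X\preceq Y$ and $X\prec Y$ mean that $Y-X$ is positive semidefinite and positive definite, respectively.
- The root of a tree is at level $0$. The left and right children of a node $p$ are $i$ and $j$.
- $\epsilon_{\rm mach}$ is the unit roundoff.

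## 2. Review of the dividing stage

### 2.1. HSS forms and growth

A symmetric HSS form on a full binary tree is given by $A=D_{\rm root}$ and

$$
D_p=\begin{pmatrix}D_i&U_iB_iU_j^T\\U_jB_i^TU_i^T&D_j\end{pmatrix},\qquad
U_p=\begin{pmatrix}U_iR_i\\U_jR_j\end{pmatrix}.
$$

The second relation is not needed at the root. We call $B_i$ the *coupling at* $p$. As in [7], each $U_k$ has orthonormal columns, and hence so does $W_p=\binom{R_i}{R_j}$.

For $r,L\ge1$ and $\beta>0$, let $\mathcal H(r,L,\beta)$ be the set of such forms in which every leaf has level at most $L$, every $U_k$ has at most $r$ columns, and every coupling has norm at most $\beta$.

A *dividing rule* chooses matrices $Z_p$ satisfying (1.1). If they are padded with zero rows, then

$$
\sum_pZ_pZ_p^T=A-\operatorname{diag}(\hat D_k:\ k\text{ leaf}).
$$

For any node $q$, the matrix $D_q-\hat D_q$ is a principal submatrix of the part of this sum contributed by the proper ancestors of $q$. Consequently, $\|D_q-\hat D_q\|$ and $\|Z_q\|^2$ are at most $g+2\|A\|$. The growth at the leaves therefore controls the whole dividing stage.

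### 2.2. Structured rules

The rules of [7, 9] keep the bases and maintain $\hat D_k=D_k-U_kH_kU_k^T$ with $H_k\succeq0$. The off-diagonal block of $\hat D_p$ is then $U_i\tilde BU_j^T$, with the *updated coupling*

$$
\tilde B=B_i-R_iH_pR_j^T. \tag{2.1}
$$

A *structured rule* picks $X$ and $Y$ such that

$$
K=\begin{pmatrix}X&\tilde B\\\tilde B^T&Y\end{pmatrix}\succeq0,
$$

and takes $Z_pZ_p^T=\operatorname{diag}(U_i,U_j)\,K\operatorname{diag}(U_i,U_j)^T$. This gives

$$
H_i=R_iH_pR_i^T+X,\qquad H_j=R_jH_pR_j^T+Y. \tag{2.2}
$$

At the root, all terms containing $H_p$ are zero. Equations (2.1) and (2.2) accumulate the generator updates of [7, Lemma 2.1], and $g$ is the largest $\|H_k\|$ at a leaf.

Put $b=\|\tilde B\|$. The *balanced rule* of SuperDC is

$$
X=\tilde B\tilde B^T/b,\qquad Y=bI \tag{2.3}
$$

if $\tilde B$ has no more columns than rows. Otherwise it is $X=bI$, $Y=\tilde B^T\tilde B/b$. For $b=0$ we take $X=Y=0$. The rank of the update is at most the smaller dimension of $B_i$.

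In Sections 4 and 5 we also use the matrix

$$
M_p=W_pH_pW_p^T-\begin{pmatrix}0&B_i\\B_i^T&0\end{pmatrix}
=\begin{pmatrix}R_iH_pR_i^T&-\tilde B\\-\tilde B^T&R_jH_pR_j^T\end{pmatrix},
$$

which satisfies

$$
-\beta I\preceq M_p\preceq(\|H_p\|+\beta)I. \tag{2.4}
$$

## 3. Exact growth rate of the balanced rule

We first record some properties of (1.2). We then construct a matrix on which the rate $\gamma_r$ occurs, and show that no matrix has a larger rate.

### 3.1. The rate

Define

$$
\psi_r(u)=ru+\log\bigl(1-4(e^u-1)^2\bigr),\qquad 0\le u<\log\tfrac32 .
$$

**Lemma 3.1.** *Equation (1.2) has exactly one root $\gamma_r$ in $(1,\frac32)$. These roots increase from $\gamma_1=(1+\sqrt2)/2$ to the limit $\frac32$. There is a number $\kappa_r\ge r$ such that*

$$
\psi_r(u)\le-\kappa_r(u-\log\gamma_r),\qquad 0\le u<\log\tfrac32. \tag{3.1}
$$

*Proof.* The function $(e^u-1)^2$ is strictly convex for $u\ge0$, so $\psi_r$ is strictly concave. Also $\psi_r(0)=0$, $\psi_r'(0)=r$, and $\psi_r\to-\infty$ at the right endpoint. Thus $\psi_r$ has exactly one positive zero. The equation $\psi_r(\log\gamma)=0$ is (1.2).

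The roots increase because $\psi_{r+1}(\log\gamma_r)>0$. For $r=1$, equation (1.2) reduces to $4\gamma(\gamma-1)=1$. The limit follows from $\gamma_r^{-r}\le\gamma_1^{-r}\to0$.

By concavity, (3.1) holds with

$$
\kappa_r=-\psi_r'(\log\gamma_r)=8\gamma_r^{r+1}(\gamma_r-1)-r.
$$

From (1.2), $4\gamma_r^r(\gamma_r-1)=(\gamma_r^r-1)/(\gamma_r-1)\ge r$. Hence $\kappa_r\ge r$. ∎

Some rounded values are given below.

| $r$ | 1 | 2 | 3 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\gamma_r$ | 1.207 | 1.329 | 1.398 | 1.438 | 1.490 | 1.5 |
| $\log_2\gamma_r$ | 0.272 | 0.411 | 0.484 | 0.524 | 0.575 | 0.585 |

### 3.2. A matrix attaining the rate

The term $bI$ in (2.3) enlarges all $r$ directions, even if $\tilde B$ is large in only one. To exploit this, we divide a single direction between the two children and pass the others intact to the right child. The directions take this role in turn.

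**Proposition 3.2.** *For all $r,L\ge1$ and $\beta>0$, there is a form in $\mathcal H(r,L,\beta)$ of order $n=r2^L$, with $\|A\|\le2\beta$ and with nonsingular $r\times r$ couplings, on which the balanced rule has $g\ge\frac13\gamma_r^L\beta$.*

*Proof.* The rule is homogeneous, so take $\beta=1$. Write $\gamma=\gamma_r$ and set

$$
c=\sqrt{\frac{\gamma^r}{2\gamma^r-1}},\qquad s=\sqrt{1-c^2},\qquad v_a=1-\tfrac12\gamma^{a-1-r}\quad(1\le a\le r).
$$

Then $\frac12<v_a<1$ and $c^2v_1=\frac12$. By (1.2), $csv_1=\frac12\sqrt{1-\gamma^{-r}}=\gamma-1$. It follows that

$$
v_{a+1}+csv_1=\gamma v_a\quad(a<r),\qquad c^2v_1+csv_1=\gamma v_r. \tag{3.2}
$$

Use the perfect tree of depth $L$, with $D_k=0$ and $U_k=I_r$ at the leaves. Let the coupling at the root be $-I$. At every other nonleaf node, take

$$
B_i=-\frac1L I,\qquad R_i=s\,\mathbf e_r\mathbf e_1^T,\qquad R_j=c\,\mathbf e_r\mathbf e_1^T+\sum_{a<r}\mathbf e_a\mathbf e_{a+1}^T.
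$$

We have $R_i^TR_i+R_j^TR_j=I$, so the bases are orthonormal. The couplings at one level act on disjoint index sets. Summing over the levels gives $\|A\|\le1+(L-1)/L\le2$.

Follow the rightmost path. At level $1$, rule (2.3) gives $H=I$. If $H_p=\operatorname{diag}(h_1,\dots,h_r)\succeq0$, then $\tilde B=-I/L-csh_1\mathbf e_r\mathbf e_r^T$, and therefore

$$
H_j=\operatorname{diag}(h_2,\dots,h_r,c^2h_1)+\bigl(csh_1+1/L\bigr)I.
$$

This expression is nondecreasing in each $h_a$. By (3.2) and induction, the entries at level $l$ satisfy $h_a\ge\gamma^{l-1}v_a$. At the last leaf, $h_1\ge\gamma^{L-1}/2\ge\gamma^L/3$. ∎

### 3.3. The matching upper bound

A bound on $\|H_p\|$ alone cannot give the rate $\gamma_r$. For any $r\ge2$, a single step can multiply this norm by $3/2$, even with $B_i=0$. We must show that such steps cannot be sustained.

To do so, we keep a barrier above the spectrum of $H_p$ and measure the remaining room by a determinant. Determinants also underlie Wilkinson's growth bound for complete pivoting [10], and moving spectral barriers are used in [2]. The inequality needed here is the following refinement of Fischer's inequality.

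**Lemma 3.3.** *Let $M=\begin{pmatrix}M_{11}&M_{12}\\M_{12}^T&M_{22}\end{pmatrix}$ satisfy $0\preceq M\prec I$, and put $\tau=\|M_{12}\|$. Then $\tau<\frac12$ and*

$$
\det(I-M)\le(1-4\tau^2)\det(I-M_{aa}),\qquad a=1,2.
$$

*Proof.* By symmetry, take $a=2$. Let $S$ be the Schur complement of $I-M_{22}$ in $I-M$. Then $0\prec S\preceq I$, so

$$
\frac{\det(I-M)}{\det(I-M_{22})}=\det S\le\lambda_{\min}(S).
$$

Choose a unit vector $\mathbf x$ for which $\mathbf y=M_{12}^T\mathbf x$ has norm $\tau$. Put $w=\mathbf x^TM_{11}\mathbf x+4\mathbf y^TM_{22}\mathbf y$. Testing $M\succeq0$ on $(\mathbf x,-2\mathbf y)$ gives $w\ge4\tau^2$.

The number $\mathbf x^TS\mathbf x$ is the minimum over $\mathbf z$ of the quadratic form of $I-M$ at $(\mathbf x,\mathbf z)$. Taking $\mathbf z=2\mathbf y$ gives

$$
0<\lambda_{\min}(S)\le\mathbf x^TS\mathbf x\le(1+4\tau^2)-(w+4\tau^2)\le1-4\tau^2.\qquad∎
$$

**Theorem 3.4.** *For the balanced rule and all $r,L\ge1$,*

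$$
\tfrac13\gamma_r^L\beta\le\sup_{\mathcal H(r,L,\beta)}g\le110\,\gamma_r^L\beta .
$$

*Proof.* Proposition 3.2 gives the lower bound. For the upper bound, we use only that $0\preceq X,Y\preceq\|\tilde B\|I$.

Write $\gamma=\gamma_r$. Fix a path from the root to a leaf at level $m$, where $1\le m\le L$. Let $H^{(l)}$, $W^{(l)}$, and $b_l=\|\tilde B\|$ belong to its node at level $l$. Let $l_0$ be the largest $l\in\{1,\dots,m\}$ with

$$
\|H^{(l)}\|\le10\beta\gamma^l.
$$

It exists since $\|H^{(1)}\|\le\beta$. Define the barriers

$$
s_{l_0}=20\beta\gamma^{l_0},\qquad s_{l+1}=s_l+b_l\quad(l_0\le l<m),
$$

and put $d_l=\det(I-H^{(l)}/s_l)$. Initially $H^{(l_0)}\preceq\frac12s_{l_0}I$, so $d_{l_0}\ge2^{-r}$.

Suppose $H^{(l)}\prec s_lI$. Apply Lemma 3.3 to $M=W^{(l)}H^{(l)}(W^{(l)})^T/s_l$, partitioned according to the children. Let $\tau_l=\|M_{12}\|$, and let $M_{aa}$ be the block of the child on the path. By (2.2),

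$$
s_{l+1}I-H^{(l+1)}\succeq s_l(I-M_{aa})\succ0. \tag{3.3}
$$

By induction, $\|H^{(l)}\|<s_l$ and $0<d_l\le1$ for $l_0\le l\le m$.

Since $W^{(l)}$ has orthonormal columns, $\det(I-M)=d_l$. The matrices in (3.3) have order at most $r$, and $s_l\le s_{l+1}$. Taking determinants therefore gives

$$
d_{l+1}\ge\Bigl(\frac{s_l}{s_{l+1}}\Bigr)^r\frac{d_l}{1-4\tau_l^2}. \tag{3.4}
$$

By (2.1), $b_l\le s_l\tau_l+\beta$. With $u_l=\log(1+\tau_l)\in[0,\log\frac32)$, this implies

$$
\log(s_{l+1}/s_l)\le u_l+\beta/s_l. \tag{3.5}
$$

The maximality of $l_0$ ensures that $s_l\ge10\beta\gamma^l$ for all $l_0\le l\le m$. Hence

$$
\sum_{l=l_0}^{m-1}\frac{\beta}{s_l}\le\frac1{10(\gamma_1-1)}<\frac12. \tag{3.6}
$$

Combining (3.4), (3.5), and (3.1), we obtain

$$
\log d_{l+1}-\log d_l\ge-\psi_r(u_l)-\frac{r\beta}{s_l}\ge\kappa_r(u_l-\log\gamma)-\frac{r\beta}{s_l}.
$$

The left-hand sides sum to at most $r\log2$. From (3.6) and $\kappa_r\ge r$, it follows that

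$$
\sum_{l=l_0}^{m-1}(u_l-\log\gamma)\le\log2+\tfrac12 .
$$

Finally, summing (3.5) yields

$$
\|H^{(m)}\|<s_m\le2e\,\gamma^{m-l_0}s_{l_0}=40e\,\beta\gamma^m<110\,\beta\gamma^L.\qquad∎
$$

## 4. Limits of balancing

We next ask how much is gained by splitting $\tilde B$ differently. Call a structured rule *coupling based* if its choice of $(X,Y)$ at $p$ depends only on the tree, the node $p$, the matrix $H_p$, and the updated couplings at $p$ and its ancestors. This class contains the rules of [7, 9] and every scalar or matrix balancing computed from $\tilde B$.

Such a rule cannot tell which child inherits the larger part of $H_p$. This alone forces polynomial growth.

**Proposition 4.1.** *For every coupling-based rule and all $L\ge1$, $\beta>0$, there is a form in $\mathcal H(1,L,\beta)$ with $n=2^L$, $\|A\|=\beta$, and $g\ge\gamma_1^{L-1}\beta$.*

*Proof.* Use the perfect tree with scalar leaves $D_k=0$, $U_k=1$. Let the coupling be $-\beta$ at the root and zero elsewhere. Then $\|A\|=\beta$ for any orthonormal bases. We choose the $R$ generators along one path and set all the others to $1/\sqrt2$.

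Since $K\succeq0$, we always have $\max\{X,Y\}\ge|\tilde B|$. Thus one child of the root has $H\ge\beta$, and the path goes to that child.

At a later nonleaf node $p$ of the path, consider the two choices $(R_i,R_j)=(c,s)$ and $(s,c)$, where $c=\cos\frac\pi8$ and $s=\sin\frac\pi8$. Both give $\tilde B=-csH_p$, so the rule returns the same pair $(X,Y)$ for both. Assign $c$ to a child that receives $\max\{X,Y\}$, and continue the path there. By (2.2), this child has

$$
H\ge(c^2+cs)H_p=\gamma_1H_p.
$$

The claim follows after $L-1$ such steps. ∎

This rate can be attained for every rank. From a compact SVD $\tilde B=F\Sigma G^T$, set

$$
Z_p=\begin{pmatrix}U_iF\Sigma^{1/2}\\U_jG\Sigma^{1/2}\end{pmatrix},\qquad X=(\tilde B\tilde B^T)^{1/2},\quad Y=(\tilde B^T\tilde B)^{1/2}. \tag{4.1}
$$

The splitting itself is known from the block tridiagonal setting [5]. We bound its growth under the HSS recursion.

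**Proposition 4.2.** *On $\mathcal H(r,L,\beta)$, rule (4.1) has $g\le7\gamma_1^L\beta$.*

*Proof.* Put $P=M_p+\beta I$ and $\sigma=\|H_p\|+2\beta$. By (2.4), $0\preceq P\preceq\sigma I$, and so $P^2\preceq\sigma P$. The leading block of this inequality reads

$$
\tilde B\tilde B^T\preceq\sigma P_{11}-P_{11}^2.
$$

Recall that $0\preceq S\preceq T$ implies $S^{1/2}\preceq T^{1/2}$ [3, Chapter V]. Therefore

$$
H_i+\beta I=P_{11}+X\preceq P_{11}+(\sigma P_{11}-P_{11}^2)^{1/2}\preceq\gamma_1\sigma I.
$$

The last step uses $\max_{0\le x\le1}\bigl(x+\sqrt{x-x^2}\bigr)=\gamma_1$. Hence $\|H_i\|\le\gamma_1\|H_p\|+\sqrt2\beta$, and the same holds for $H_j$. Iterating from the root gives $g\le\sqrt2\beta\gamma_1^L/(\gamma_1-1)<7\gamma_1^L\beta$. ∎

The balanced rule thus has the best rate among coupling-based rules precisely when $r=1$.

## 5. Limits of top-down dividing

We now drop all restrictions on the structure and rank of $Z_p$. A rule has *horizon* $t\ge1$ if, for every node $p$ at level $l$, the matrix $Z_p$ does not depend on the couplings at nodes of level $l+t$ or greater. The rule may use $\beta$, all the bases, and all the leaf blocks. Every rule discussed so far has horizon $1$.

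### 5.1. A lower bound for every rule

**Theorem 5.1.** *Let $1\le t\le L$ and $\beta>0$. For every rule of horizon $t$, there is a form in $\mathcal H(1,L,\beta)$ with $n=2^L$ such that*

$$
\|A\|\le8\beta\qquad\text{and}\qquad g\ge\lceil L/t\rceil\beta .
$$

*Proof.* Put $m=\lceil L/t\rceil$. Use the perfect tree with scalar leaves $D_k=0$, $U_k=1$, and let every $R$ generator be $1/\sqrt2$. Let $\mathbf u_k$ be the normalized vector of ones on the index set of $k$, so that $U_k=\mathbf u_k$.

Given a path $k_0,\dots,k_L$ from the root to a leaf, *mark* the following nodes:

- the root;
- for each $1\le a\le m-1$, all descendants of $k_{(a-1)t}$ at level $at$.

These are nonleaf nodes, and they include $k_0,k_t,\dots,k_{(m-1)t}$. Let the coupling be $-\beta$ at marked nodes and zero elsewhere.

We first choose the path so that the growth is large. Put $h_k=\mathbf u_k^T(D_k-\hat D_k)\mathbf u_k$. The HSS form and (1.1) give

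$$
\mathbf u_p^TD_p\mathbf u_p=\tfrac12(\mathbf u_i^TD_i\mathbf u_i+\mathbf u_j^TD_j\mathbf u_j)+B_i,\qquad
\mathbf u_p^T\hat D_p\mathbf u_p\ge\tfrac12(\mathbf u_i^T\hat D_i\mathbf u_i+\mathbf u_j^T\hat D_j\mathbf u_j).
$$

Subtracting, we find

$$
\max\{h_i,h_j\}\ge h_p-B_i. \tag{5.1}
$$

Suppose $k_0,\dots,k_l$ have been chosen. A marked level $at<l+t$ has $(a-1)t<l$, so every coupling visible from level $l$ is already fixed. Hence $Z_{k_0},\dots,Z_{k_l}$ do not depend on the rest of the path. Neither do the values $h_i,h_j$ at the children of $k_l$. Let $k_{l+1}$ be a child with the larger value. By (5.1), $h$ never decreases along the path, and it increases by at least $\beta$ after each of its $m$ marked nodes. Since $h_{k_0}=0$, we get $g\ge m\beta$.

It remains to bound $\|A\|$. Extend all vectors by zeros, and let $\mathbf w_p=(\mathbf u_i-\mathbf u_j)/\sqrt2$. These Haar vectors are orthonormal, and

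$$
\mathbf u_i\mathbf u_j^T+\mathbf u_j\mathbf u_i^T=\mathbf u_p\mathbf u_p^T-\mathbf w_p\mathbf w_p^T.
$$

Thus $A/\beta=\Pi-\sum_{a=0}^{m-1}P_a$. Here $\Pi$ is an orthogonal projector, and $P_a$ is the orthogonal projector onto the span of the $\mathbf u_p$ with $p$ marked at level $at$.

Let $a<b$. A vector in the range of $P_b$ is supported on the index set of $k_{(b-1)t}$. This set is a fraction $2^{-(b-1-a)t}$ of the index set of $k_{at}$. The Cauchy–Schwarz inequality gives $\|P_aP_b\|\le2^{-(b-1-a)t/2}$.

For $T=(P_0\ \cdots\ P_{m-1})$, we have $TT^T=\sum_aP_a$, and $T^TT$ has blocks $P_aP_b$. Therefore

$$
\Bigl\|\sum_aP_a\Bigr\|\le\max_a\sum_b\|P_aP_b\|\le1+\frac2{1-2^{-1/2}}<8.
$$

It follows that $-8\beta I\preceq A\preceq\beta I$. ∎

### 5.2. An optimal rule of horizon one

The rule below differs from balancing in that it takes into account how much of $H_p$ each child inherits. Let $p$ be at level $l$, and suppose $\tilde B$ has no more columns than rows. (Otherwise, exchange the roles of the children.) Compute a Cholesky factor $C$ and form $Z_p$ by

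$$
CC^T=(l+1)\beta I-R_jH_pR_j^T,\qquad Z_p=\begin{pmatrix}U_i\tilde BC^{-T}\\U_jC\end{pmatrix}. \tag{5.2}
$$

Then $Z_p$ has the same number of columns as in SuperDC. Computing $C$, $\tilde BC^{-T}$, $H_i$, and $H_j$ takes $O(r^3)$ operations.

**Proposition 5.2.** *On $\mathcal H(r,L,\beta)$, rule (5.2) is well defined, each $C$ has condition number at most $\sqrt L$, and $g\le L\beta$. Consequently, the least worst-case growth over all rules of horizon $1$ is exactly $L\beta$.*

*Proof.* Assume inductively that $\|H_p\|\le l\beta$, and put $\sigma=(l+1)\beta$. Then $\beta I\preceq CC^T\preceq\sigma I$, which gives the first two claims.

We have $Y=CC^T$ and $X=\tilde BY^{-1}\tilde B^T$. By (2.2), $H_j=\sigma I$. Moreover, $\sigma I-H_i$ is the Schur complement of the trailing block $Y$ in $\sigma I-M_p$. The latter matrix is positive semidefinite by (2.4), so $H_i\preceq\sigma I$. This completes the induction. Optimality follows from Theorem 5.1 with $t=1$. ∎

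### 5.3. Longer horizons

To show that Theorem 5.1 has the right order for every $t$, we apply the same elimination to several levels at once. The next lemma is a form of the standard Schur complement, or shorted operator, construction [1].

**Lemma 5.3.** *Suppose $U_i,U_j$ have orthonormal columns and*

$$
N=\begin{pmatrix}N_{11}&U_i\tilde BU_j^T\\U_j\tilde B^TU_i^T&N_{22}\end{pmatrix}\succeq0.
$$

*Then there are $X,Y$ with $U_iXU_i^T\preceq N_{11}$ and $U_jYU_j^T\preceq N_{22}$ such that $K=\begin{pmatrix}X&\tilde B\\\tilde B^T&Y\end{pmatrix}$ is positive semidefinite, of rank at most the smaller dimension of $\tilde B$.*

*Proof.* We may assume that $\tilde B$ has no more columns than rows. If $N\succ0$, take

$$
Y=(U_j^TN_{22}^{-1}U_j)^{-1},\qquad X=\tilde BY^{-1}\tilde B^T.
$$

Then $K\succeq0$ has the rank of $Y$. The matrix $N_{11}-U_iXU_i^T$ is a Schur complement of $N$, and $N_{22}^{-1/2}U_jYU_j^TN_{22}^{-1/2}$ is an orthogonal projector. This proves both inequalities.

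If $N$ is singular, apply this to $N+\delta I$. The resulting $X$ and $Y$ stay bounded as $\delta\downarrow0$, and any limit point has all the required properties. ∎

**Proposition 5.4.** *For each $t\ge1$ there is a structured rule of horizon $t$, whose update at each node has rank at most the smaller dimension of the coupling, such that on $\mathcal H(r,L,\beta)$*

$$
g\le\min\{L\beta,\ 2\lceil L/t\rceil\|A\|\}.
$$

*Proof.* Process the tree in groups of $t$ levels. Let $p$ be a nonleaf node at level $at$. Let $\mathcal F$ consist of its descendants at level $(a+1)t$ together with its leaf descendants at smaller levels.

For a node $q$ on a path from $p$ to $\mathcal F$, endpoints included, let $F_q$ be the block diagonal matrix of those $D_k$ with $k\in\mathcal F$ in the subtree of $q$. Set

$$
\sigma=\|\hat D_p-F_p\|,\qquad N_q=\sigma I+\hat D_q-F_q.
$$

Then $N_p\succeq0$. If $N_q\succeq0$ and $q\notin\mathcal F$, divide $q$ using Lemma 5.3 applied to $N_q$, with a fixed choice of $(X,Y)$ for each input of the lemma. The matrices $N$ of both children are then positive semidefinite. The choices in this group use only couplings at levels less than $(a+1)t$, so the rule has horizon $t$.

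At $k\in\mathcal F$ we have $N_k=\sigma I-U_kH_kU_k^T\succeq0$. Hence

$$
\|H_k\|\le\sigma\le\|H_p\|+\|D_p-F_p\|.
$$

The last term is at most $2\|A\|$. It is also at most $\beta$ times the number of levels of couplings in the group. A path from the root meets at most $\lceil L/t\rceil$ groups, which contain at most $L$ such levels in total. Summing along the path proves both bounds. ∎

## 6. Examples

The following examples concern the balanced rule. The first shows that polynomial growth does not require specially designed bases. The second shows that growth causes an actual loss of accuracy.

**Example 1.** Divide $[0,1]$ into $2^L$ equal cells. Let $A$ be the Galerkin matrix of the kernel $-|x-y|$ in the basis of normalized Legendre polynomials of degrees $0$ and $1$ on each cell. Then $n=2^{L+1}$ and $\|A\|\le1$. We show that $g=\Omega(n^{0.11})$.

On an off-diagonal block the kernel is linear. Thus $A$ has an exact HSS form of rank $2$, in which $U_k$ represents the two normalized Legendre polynomials on the interval of $k$. Its generators satisfy $(B_i)_{11}<0$ and

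$$
R_i=\frac1{\sqrt2}\begin{pmatrix}1&-\sqrt3/2\\0&1/2\end{pmatrix},\qquad
R_j=\frac1{\sqrt2}\begin{pmatrix}1&\sqrt3/2\\0&1/2\end{pmatrix}.
$$

If $H_p=\begin{pmatrix}a&c\\c&d\end{pmatrix}$, then (2.1)–(2.3) give

$$
H_j=\frac18\begin{pmatrix}4a+4\sqrt3c+3d&2c+\sqrt3d\\2c+\sqrt3d&d\end{pmatrix}+bI,\qquad b\ge-\tilde B_{11}\ge\frac{4a-3d}8 .
$$

Let $\mu>1$ solve $2(\mu-1)(16\mu^2-1)=3$, so that $1.08<\mu<1.09$. Put $w_1=2\sqrt3/(4\mu-1)$ and $w_2=2(\mu-1)$, and define the linear functional $V(H_p)=a+w_1c+w_2d$. Then

$$
V(H_j)\ge\Bigl(1+\frac{w_2}2\Bigr)a+\Bigl(\frac{\sqrt3}2+\frac{w_1}4\Bigr)c+\Bigl(\frac{\sqrt3w_1}8-\frac{w_2}4\Bigr)d=\mu V(H_p).
$$

At the root, $(B_i)_{11}=-\frac14$, so $V\ge\frac14$ at its right child. Also $V(H)\le3\|H\|$. Following the rightmost path gives $g\ge\mu^{L-1}/12$, and $\log_2\mu>0.11$.

**Example 2.** Suppose the dividing stage is performed exactly, and only its output, the leaf blocks $\hat D_k$ and the matrices $Z_p$, is rounded. We assume rounding to nearest in a binary format with unbounded exponent range. Let $36\le\gamma_r^L\le1/\epsilon_{\rm mach}$. We show that any conquering stage working from this output errs by at least $\gamma_r^L\epsilon_{\rm mach}/52$ in the largest eigenvalue of some matrix in $\mathcal H(r,L,1)$ of norm less than $7$.

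Take $A$ from Proposition 3.2 with $\beta=1$. Let $\mathbf e$ be the first coordinate vector of the last leaf, and put

$$
A_\xi=A+\xi\mathbf e\mathbf e^T,\qquad \xi\in\{4,\ 4+\delta,\ 4+2\delta\},\qquad \delta=\gamma_r^L\epsilon_{\rm mach}/13.
$$

The three outputs differ only in one entry $\xi-h$, where $h\ge\gamma_r^L/3\ge12$. In particular, $|\xi-h|\ge\gamma_r^L/6$.

The numbers that round to the same value as a given $x$ form an interval of length at least $\epsilon_{\rm mach}|x|$. For $x=4+\delta-h$, this length exceeds $2\delta$. Hence two of the matrices, say $A_\xi$ and $A_{\xi+\delta}$, have identical rounded outputs.

Let $\mathbf q$ be a unit eigenvector for $\lambda_{\max}(A_\xi)$. Since $\mathbf e^TA\mathbf e=0$ and $\|A\|\le2$,

$$
\xi\le\lambda_{\max}(A_\xi)\le2+\xi(\mathbf e^T\mathbf q)^2.
$$

Thus $(\mathbf e^T\mathbf q)^2\ge\frac12$, and $\lambda_{\max}(A_{\xi+\delta})\ge\lambda_{\max}(A_\xi)+\delta/2$. The common computed value is therefore off by at least $\delta/4$ for one of the two matrices. By interlacing, this eigenvalue is at distance at least $2$ from the rest of the spectrum.

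This error is $o(n\epsilon_{\rm mach})$, so it does not conflict with the tests in [7], whose error measures are divided by $n$.

## 7. Conclusions

The bound $O(2^L\beta)$ for the balanced dividing stage of SuperDC can be lowered to $O(\gamma_r^L\beta)$ and no further. Another coupling-based rule can remove the dependence on the rank, but cannot bring the rate below $(1+\sqrt2)/2$. The Cholesky rule (5.2) reduces the growth to $L\beta$ with the same update ranks. This is exactly optimal among deterministic rules with positive semidefinite updates that do not read deeper couplings. For deterministic rules with such updates, growth of size $O(\|A\|)$ requires a horizon proportional to the depth of the tree.

We have not analyzed the rounding errors of a complete eigensolver built on (4.1) or (5.2), and we have not tested these rules numerically. Both can be used without changing the conquering stage.
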